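# One Bound on the Queue Suffices: A Drift-Free Proof of the COLDQ Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yan, and Liu proved that their COLDQ algorithm for online convex optimization with time-varying constraints has $\mathcal O(T^{\frac{1+V_x}{2}})$ dynamic regret and $\mathcal O(T^{V_g})$ hard constraint violation. Here $V_x$ and $V_g$ measure how fast the benchmark and the constraints move. Their proof bounds a virtual queue from both sides and analyzes its Lyapunov drift. We give a shorter, self-contained proof for the same algorithm, under the same assumptions, and for all admissible parameters. It consists of one telescoping sum and the triangle inequality, and it uses neither the drift nor the upper bound on the queue. The resulting violation bound is smaller than the original, and its coefficient on the constraint variation is optimal. The argument also covers strongly convex losses and expert tracking, where it removes a logarithmic factor that the original proof leaves unaccounted for.

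## 1 Introduction

In Online Convex Optimization (OCO) with time-varying constraints, a learner commits to each decision before seeing the loss and the constraints that will judge it. Two demanding performance measures are the *dynamic regret*, which compares the learner with the best feasible decision of each time slot, and the *hard constraint violation*, in which slack at one time cannot offset a violation at another.

Wang, Yan, and Liu [1] controlled both with Constrained Online Learning with Doubly-bounded Queue (COLDQ). Their main result (Theorems 1 and 2 and Corollary 1 of [1]) gives $\mathcal O(T^{\frac{1+V_x}{2}})$ dynamic regret and $\mathcal O(T^{V_g})$ hard violation without the Slater condition. The proof first confines a virtual queue to an interval. It then uses both endpoints to estimate the drift of a shifted quadratic Lyapunov function, and combines this estimate with a proximal inequality.

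This raises a question: *How much of the queue analysis do the guarantees require?* We show that they require only that the queue never falls below its floor, which holds by definition.

**Contributions.**

- We prove the main result of [1] from one elementary lemma, which we also prove in full. The simplification is to compare consecutive constraints *after* the queue weights have been removed. No Lyapunov function for the queue is then needed.
- We reduce the coefficient of the constraint variation in the violation bound to $\sqrt N$, where $N$ is the number of constraints. No deterministic algorithm can have a smaller coefficient with a sublinear remainder.
- We recover the guarantees for strongly convex losses and for expert tracking by the same argument.

| Ingredient | Wang, Yan, and Liu [1] | This work |
|---|---|---|
| Queue lower bound | By definition | By definition |
| Queue upper bound | Induction (their Lemma 1) | Not used |
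| Lyapunov drift estimate | Their Lemma 2 | Not used |
| Proximal inequality | Their Lemmas 3 and 4 | Inside Lemma 1 |
| Quantities telescoped | Distances and drift | Distances |
| Coefficient of the constraint variation | $\frac{G}{\eta\gamma}\sqrt N$, with $\eta\gamma<G$ | $\sqrt N$ |

*Table 1: The two proofs. The notation is defined in Sections 3 and 4.*

## 2 Related Work

### 2.1 OCO with Fixed Constraints

Zinkevich [2] bounded dynamic regret by telescoping squared distances to a moving benchmark. Hazan, Agarwal, and Kale [3] obtained logarithmic static regret for strongly convex losses. Duchi et al. [4] analyzed updates that linearize the loss but keep a convex regularizer intact, and Zhao, Qiu, and Liu [5] bounded the dynamic regret of such updates.

Yuan and Lamperski [6] and Yi et al. [7] studied hard violation. The work closest to our proof is that of Guo et al. [8]. Their "self-bounding" inequality controls the regret of one slot together with the rectified penalty at the next decision. Dividing by a lower bound on the penalty weight then gives $\mathcal O(1)$ violation for fixed constraints. We use both ideas.

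### 2.2 OCO with Time-Varying Constraints

For arbitrary constraints, Guo et al. [8] compare one constraint at two consecutive decisions and obtain $\mathcal O(T^{3/4})$ violation. Sinha and Vaze [9] improved this to $\mathcal O(\sqrt T\log T)$. Supantha and Sinha [10] gave modular reductions for dynamic regret, with violation bounds of order at least $\sqrt T$. These results do not imply an $\mathcal O(T^{V_g})$ bound.

Comparing consecutive constraints in the supremum norm is a familiar device in the study of soft violation [11, 12], and [1] uses it inside the drift estimate. Two later papers obtain hard violation bounds that depend on the constraint variation, one for decentralized learning [13] and one with two queues [14]. According to their abstracts, both rely on drift analysis. We know of no earlier drift-free proof of the result of [1].

**Comparisons.** Table 1 sets the two proofs side by side.

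- Lemma 1 is not new in substance. It is the standard proximal estimate [4, 5] in the form used by [8] and by Lemma 3 of [1], summed over time.
- Our contribution is to show that this estimate and the triangle inequality already give the whole theorem, with better constants.

## 3 Constrained Online Convex Optimization

Let $T\ge2$. In slot $t=1,\dots,T$, the learner chooses $x_t\in\mathcal X\subseteq\mathbb R^p$. It then observes a subgradient $d_t=\nabla f_t(x_t)$ of the loss $f_t$, and the constraint function $g_t=(g_t^1,\dots,g_t^N)$. Norms are Euclidean, and $[a]_+=\max\{a,0\}$. We write

$$v_t(x)=\sum_{n=1}^N[g_t^n(x)]_+ .$$

A sequence $u=(u_1,\dots,u_T)$ in $\mathcal X$ is *feasible* if $v_t(u_t)=0$ for every $t$.

### 3.1 Assumptions

The assumptions are those of [1].

**Assumption 1.** *$\mathcal X$ is convex and has diameter at most $R$, where $R>0$.*

**Assumption 2.** *Each $f_t$ is convex, and $\|\nabla f_t(x)\|\le D$ on $\mathcal X$.*

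**Assumption 3.** *Each $g_t^n$ is convex, and $|g_t^n(x)|\le G$ on $\mathcal X$.*

As in [1], the minimizers that define the benchmarks and the algorithm are taken to exist. A point feasible for all slots at once is needed only in results that involve static regret.

### 3.2 Performance Metrics

Let $x_t^\star$ minimize $f_t$ over $\{x\in\mathcal X:v_t(x)=0\}$. Let $x^\star$ minimize $\sum_t f_t$ over the intersection of these sets. The dynamic regret, static regret, and hard violation are

$$\mathrm{REG_d}(T)=\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t^\star)\big],\qquad \mathrm{REG_s}(T)=\sum_{t=1}^T\big[f_t(x_t)-f_t(x^\star)\big],$$

$$\mathrm{VIO_h}(T)=\sum_{t=1}^Tv_t(x_t).$$

### 3.3 Variation Measures

The exponents $V_x,V_g\in[0,1]$ bound the growth of the path length and of the constraint variation:

$$P_T=\sum_{t=1}^{T-1}\|x_{t+1}^\star-x_t^\star\|=\mathcal O(T^{V_x}),\qquad W_T=\sum_{t=1}^{T-1}\sup_{x\in\mathcal X}\|g_{t+1}(x)-g_t(x)\|=\mathcal O(T^{V_g}).$$

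## 4 Constrained Online Learning with Doubly-bounded Queue

### 4.1 The COLDQ Algorithm

We analyze the algorithm of [1] without modification.

> **Algorithm 1 (COLDQ [1]).** Fix $0<\alpha_1\le\dots\le\alpha_T$, $\eta\in(0,1)$, and $\gamma\in(0,G/\eta)$. Start from any $x_1\in\mathcal X$, with $Q_1^n=\gamma$ for all $n$. For $t=1,\dots,T-1$:
>
> 1. Let $x_{t+1}$ minimize over $\mathcal X$ the function
> $$F_t(x)=\langle d_t,x-x_t\rangle+\alpha_t\|x-x_t\|^2+\sum_{n=1}^NQ_t^n[g_t^n(x)]_+ .$$
> 2. Observe $d_{t+1}$ and $g_{t+1}$, and set
> $$Q_{t+1}^n=\max\big\{(1-\eta)Q_t^n+[g_{t+1}^n(x_{t+1})]_+,\ \gamma\big\}.$$

The only property of the queue that we use is $Q_t^n\ge\gamma$.

### 4.2 Proof Intuition

The decision $x_{t+1}$ is computed with full knowledge of $g_t$, and it pays at least $\gamma$ per unit of violation of $g_t$. The algorithm therefore directly controls the *lagged* violation $v_t(x_{t+1})$. The actual violation $v_{t+1}(x_{t+1})$ is evaluated at the same point, so the two differ by at most the change in the constraints.

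In [1], this comparison is made while the violations are still multiplied by $Q_t^n$, which is why an upper bound on $Q_t^n$ is needed there. We first replace $Q_t^n$ by $\gamma$ and compare afterwards.

## 5 Performance Bounds of COLDQ

The complete proof of the main result is in Appendices A–D.

### 5.1 Preliminary Analysis

For a sequence $u$ in $\mathcal X$, define

$$B(u)=R^2\alpha_T+\sum_{t=1}^{T-1}\Big(2R\alpha_t\|u_{t+1}-u_t\|+\frac{D^2}{4\alpha_t}\Big),$$

and let $B^\star=B(x_1^\star,\dots,x_T^\star)$.

**Lemma 1.** *Under Assumptions 1–3, for every feasible sequence $u$, COLDQ satisfies*

$$\sum_{t=1}^{T-1}\langle d_t,x_t-u_t\rangle+\gamma\sum_{t=1}^{T-1}v_t(x_{t+1})\le B(u).\tag{1}$$

### 5.2 Bounding Dynamic Regret

Discarding the second sum in (1) bounds the regret.

**Theorem 1.** *Under Assumptions 1–3, for every feasible sequence $u$, COLDQ satisfies*

$$\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big]\le B(u)+DR.$$

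*In particular, $\mathrm{REG_d}(T)\le B^\star+DR$.*

This implies Theorem 1 of [1], whose bound in our notation is $B^\star+\frac{D^2}{4\alpha_T}+DR$.

### 5.3 Bounding Hard Constraint Violation

Bounding the first sum in (1) below by $-DRT$ controls the lagged violation, and hence the actual one.

**Theorem 2.** *Under Assumptions 1–3, for every feasible sequence $u$, COLDQ satisfies*

$$\mathrm{VIO_h}(T)\le NG+\sqrt N\,W_T+\frac{B(u)+DRT}{\gamma}.\tag{2}$$

In our notation, the bound in Theorem 2 of [1] is

$$NG+\frac{G}{\eta\gamma}\sqrt N\,W_T+\frac{B^\star+DRT}{\gamma}+\frac{2NG^2T}{\gamma}+\frac{D^2}{4\gamma\alpha_T}.$$

Since $\eta\gamma<G$, inequality (2) with $u_t=x_t^\star$ is stronger for every admissible choice of parameters. Appendix H shows that the coefficient $\sqrt N$ is optimal.

### 5.4 Strongly Convex Case

**Assumption 4.** *For some $\mu>0$, we have $f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\mu\|y-x\|^2$ for all $t$ and all $x,y\in\mathcal X$.*

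**Theorem 3.** *Under Assumptions 1–4, with $\alpha_0=0$, COLDQ satisfies*

$$\mathrm{REG_s}(T)\le\sum_{t=1}^{T-1}\Big[(\alpha_t-\alpha_{t-1}-\mu)\|x^\star-x_t\|^2+\frac{D^2}{4\alpha_t}\Big]+DR.$$

Theorem 3 of [1] follows on bounding $(\alpha_1-\mu)\|x^\star-x_1\|^2$ by $(\alpha_1-\mu)R^2$. That step requires $\alpha_1\ge\mu$, both here and in [1].

### 5.5 Regret and Constraint Violation Bounds

In both corollaries, $\eta=1/T$ and $\gamma=\epsilon T$ for a constant $\epsilon\in(0,G)$.

**Corollary 1 (Convex Loss).** *Under Assumptions 1–3, for all $V_x,V_g\in[0,1]$, COLDQ with $\alpha_t=t^{\frac{1-V_x}{2}}$ satisfies*

$$\mathrm{REG_d}(T)=\mathcal O\big(T^{\frac{1+V_x}{2}}\big),\qquad\mathrm{VIO_h}(T)=\mathcal O\big(T^{V_g}\big).$$

**Corollary 2 (Strongly Convex Loss).** *Under Assumptions 1–4, for all $V_g\in[0,1]$, COLDQ with $\alpha_t=\mu t$ satisfies*

$$\mathrm{REG_s}(T)=\mathcal O(\log T),\qquad\mathrm{VIO_h}(T)=\mathcal O\big(T^{V_g}\big).$$

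**Remark.** These results hold for any weights $Q_t^n\ge\gamma$, including the constant weights $Q_t^n=\gamma$. Appendix G treats the expert-tracking version of COLDQ, which does not need to know $V_x$.

## 6 Conclusions

The guarantees of COLDQ follow from a single proximal estimate. One of its two sums bounds the regret, and the other bounds the violation up to the variation of the constraints. The queue dynamics may matter in practice, but the worst-case bounds depend only on the floor of the queue.

# Appendix

## A Proof of Lemma 1

Fix $t<T$. The function $F_t$ is a convex function plus $\alpha_t\|\cdot-x_t\|^2$, and $x_{t+1}$ minimizes it over $\mathcal X$. Hence, for $\lambda\in(0,1)$,

$$
\begin{aligned}
F_t(x_{t+1})&\le F_t\big((1-\lambda)x_{t+1}+\lambda u_t\big)\\
&\le(1-\lambda)F_t(x_{t+1})+\lambda F_t(u_t)-\lambda(1-\lambda)\alpha_t\|u_t-x_{t+1}\|^2 .
\end{aligned}
$$

Rearranging, dividing by $\lambda$, and letting $\lambda\to0$ gives $F_t(x_{t+1})\le F_t(u_t)-\alpha_t\|u_t-x_{t+1}\|^2$.

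The penalty in $F_t(u_t)$ vanishes because $u$ is feasible. Also, $F_t(x_{t+1})\ge\gamma v_t(x_{t+1})-\frac{D^2}{4\alpha_t}$, because $Q_t^n\ge\gamma$ and $\alpha_tz^2-Dz\ge-\frac{D^2}{4\alpha_t}$ for $z=\|x_{t+1}-x_t\|$. With $r_t=\|u_t-x_t\|^2\in[0,R^2]$, we obtain

$$\langle d_t,x_t-u_t\rangle+\gamma v_t(x_{t+1})\le\alpha_t\big(r_t-\|u_t-x_{t+1}\|^2\big)+\frac{D^2}{4\alpha_t}.\tag{3}$$

Since $a^2-b^2\le2R|a-b|$ for $a,b\in[0,R]$, we have $\|u_t-x_{t+1}\|^2\ge r_{t+1}-2R\|u_{t+1}-u_t\|$. Insert this into (3) and sum over $t$. This gives (1), because $\alpha_t\le\alpha_{t+1}$ implies

$$\sum_{t=1}^{T-1}\alpha_t(r_t-r_{t+1})\le\sum_{t=1}^{T-1}\big[\alpha_{t+1}(R^2-r_{t+1})-\alpha_t(R^2-r_t)\big]\le R^2\alpha_T.\qquad\blacksquare$$

## B Proof of Theorem 1

By convexity, $f_t(x_t)-f_t(u_t)\le\langle d_t,x_t-u_t\rangle$. By (1) and $v_t\ge0$, the first $T-1$ of these inner products sum to at most $B(u)$. The last is at most $DR$. $\blacksquare$

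## C Proof of Theorem 2

From $[a]_+\le[b]_++|a-b|$ and the Cauchy–Schwarz inequality,

$$v_{t+1}(x)\le v_t(x)+\sqrt N\,\|g_{t+1}(x)-g_t(x)\|.$$

Take $x=x_{t+1}$, sum over $t<T$, and add $v_1(x_1)\le NG$. For any sequence of decisions in $\mathcal X$, this gives

$$\mathrm{VIO_h}(T)\le NG+\sqrt N\,W_T+\sum_{t=1}^{T-1}v_t(x_{t+1}).\tag{4}$$

Each inner product in (1) is at least $-DR$. For COLDQ, the last sum in (4) is therefore at most $(B(u)+DRT)/\gamma$. $\blacksquare$

## D Proof of Corollary 1

Let $c=\frac{1-V_x}{2}\in[0,\frac12]$. Then $\sum_{t\le T}t^{-c}\le\int_0^Tz^{-c}\,dz\le2T^{1-c}$, so

$$B^\star\le(R^2+2RP_T)\,T^c+\tfrac12D^2T^{1-c}=\mathcal O\big(T^{\frac{1+V_x}{2}}\big).$$

Theorem 1 gives the regret bound. Since $B^\star=\mathcal O(T)$ and $\gamma=\epsilon T$, Theorem 2 gives $\mathrm{VIO_h}(T)\le\sqrt N\,W_T+\mathcal O(1)=\mathcal O(T^{V_g})$. $\blacksquare$

## E Proof of Theorem 3

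Take $u_t=x^\star$, so that $r_t=\|x^\star-x_t\|^2$. For $t<T$, Assumption 4 and (3) give

$$f_t(x_t)-f_t(x^\star)\le\langle d_t,x_t-x^\star\rangle-\mu r_t\le(\alpha_t-\mu)r_t-\alpha_tr_{t+1}+\frac{D^2}{4\alpha_t}.$$

Sum over $t<T$ and discard the term $-\alpha_{T-1}r_T$. Slot $T$ contributes at most $DR$. $\blacksquare$

## F Proof of Corollary 2

With $\alpha_t=\mu t$, every coefficient $\alpha_t-\alpha_{t-1}-\mu$ is zero. Theorem 3 gives $\mathrm{REG_s}(T)\le\frac{D^2}{4\mu}(1+\ln T)+DR$.

For $u_t=x^\star$, we have $B(u)\le\mu R^2T+\frac{D^2}{4\mu}(1+\ln T)=\mathcal O(T)$. Theorem 2 then gives $\mathrm{VIO_h}(T)\le\sqrt N\,W_T+\mathcal O(1)$. $\blacksquare$

## G COLDQ with Expert Tracking

COLDQ-Expert [1] follows the scheme of [15, 7]. It runs $M=\lfloor\frac12\log_2(1+T)\rfloor+1$ copies of Algorithm 1. Copy $m$ has its own decisions $x_t[m]$, subgradients, and queues, and uses

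$$\alpha_t[m]=\sqrt t/2^{m-1},\qquad\eta=T^{-3/2},\qquad\gamma=\epsilon T^{3/2},\qquad\epsilon\in(0,G).$$

The learner plays $x_t=\sum_mw_t[m]x_t[m]$, with weights

$$w_1[m]=\frac{M+1}{m(m+1)M},\qquad w_{t+1}[m]=\frac{w_t[m]\,e^{\kappa y_t[m]}}{Z_t}.$$

Here $\kappa=T^{-1/2}$, $y_t[m]=\langle\nabla f_t(x_t),x_t-x_t[m]\rangle$, and $Z_t$ normalizes the weights to sum to one.

**Corollary 3 (Expert Tracking).** *Under Assumptions 1–3, COLDQ-Expert satisfies $\mathrm{REG_d}(T)=\mathcal O(T^{\frac{1+V_x}{2}})$ and*

$$\mathrm{VIO_h}(T)\le NG+\sqrt N\,W_T+\frac{DR+R^2}{\epsilon}=\mathcal O(T^{V_g}).$$

These rates are stated in Corollary 3 of [1]. The last step of the proof there adds the violations of all $M=\Theta(\log T)$ copies, so as written it gives $\mathcal O(T^{V_g}\log T)$. Averaging the lagged violations avoids this factor. The regret argument is the standard one from [15], also used in [1].

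*Proof.* For the violation, consider any copy $m$ and its objective $F_t$. The inequality $F_t(x_{t+1}[m])\le F_t(x_t^\star)$ yields

$$\gamma v_t(x_{t+1}[m])\le\big\langle\nabla f_t(x_t[m]),\,x_t^\star-x_{t+1}[m]\big\rangle+\alpha_t[m]R^2\le(DR+R^2)\sqrt T.$$

Since $v_t$ is convex, $v_t(x_{t+1})\le(DR+R^2)/(\epsilon T)$. Inequality (4) now gives the violation bound.

For the regret, let $s=\sqrt{1+P_T/R}\in[1,\sqrt T]$, and choose $m\le M$ with $s/2<2^{m-1}\le s$. By Theorem 1, the dynamic regret of copy $m$ is at most

$$(R^2+2RP_T)\frac{2\sqrt T}{s}+\tfrac12D^2s\sqrt T+DR\le\big(4R^2+\tfrac12D^2\big)s\sqrt T+DR.$$

Hoeffding's lemma [16] states that $\mathbb E\,e^{\kappa Y}\le e^{\kappa^2b^2/2}$ whenever $\mathbb EY=0$ and $|Y|\le b$. Under the weights $w_t$, the values $y_t[\cdot]$ have mean zero and absolute value at most $DR$. Hence $\ln Z_t\le\kappa^2D^2R^2/2$. Convexity and $w_{T+1}[m]\le1$ now give

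$$
\begin{aligned}
\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t[m])\big]\le\sum_{t=1}^Ty_t[m]&\le\frac1\kappa\Big(\ln\frac1{w_1[m]}+\sum_{t=1}^T\ln Z_t\Big)\\
&\le\big(2s+\tfrac12D^2R^2\big)\sqrt T,
\end{aligned}
$$

where we used $\ln(1/w_1[m])\le\ln(m(m+1))\le2m\le2s$. Adding the two bounds gives $\mathrm{REG_d}(T)=\mathcal O(s\sqrt T)=\mathcal O(T^{\frac{1+V_x}{2}})$. $\blacksquare$

## H Optimality of the Coefficient $\sqrt N$

**Proposition 1.** *For every deterministic algorithm and every $\theta\in(0,1)$, there is an instance that satisfies Assumptions 1–3 with $R=G=2$, admits a feasible sequence, and has*

$$\mathrm{VIO_h}(T)\ge(1-\theta)\sqrt N\,W_T+\theta N(T-1).$$

*Proof.* Let $\mathcal X=[-1,1]$, $f_t=0$, and $g_t^n(x)=1-\sigma_tx$ for all $n$, where $\sigma_t\in\{-1,1\}$. The sequence $u_t=\sigma_t$ is feasible. Set $\sigma_1=1$. For $t\ge2$, set $\sigma_t=-\sigma_{t-1}$ if $\sigma_{t-1}x_t\ge1-\theta$, and $\sigma_t=\sigma_{t-1}$ otherwise.

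A slot with a sign change adds $2\sqrt N$ to $W_T$ and at least $(2-\theta)N$ to the violation. Any other slot $t\ge2$ adds nothing to $W_T$ and at least $\theta N$ to the violation. In both cases, $\mathrm{VIO_h}-(1-\theta)\sqrt N\,W_T$ grows by at least $\theta N$. $\blacksquare$
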